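# One Trajectory Is Enough: Forcing Exact Length Generalization in Finite-Precision State Space Models with Tool Use

Claude

*Autonomous unpublished manuscript*

## Abstract

State Space Models (SSMs) with a memory tool often extrapolate far beyond their training length. The guarantee of Malach et al. (2025) covers one string-matching learner and gives no explicit training length. We prove a guarantee that does not depend on the learner.

For every computable task we construct a single tool-use trajectory with the following property. Take any Mamba model with $D$ layers, convolution width $k$ and monotonically rounded $p$-bit state, of any width and with any weights. If it predicts this trajectory correctly, then under greedy decoding it solves the task on every input of every length. With $\tau=D(2^p+k)$, the trajectory has $O(\tau^3)$ tokens and the slowdown at test time is $O(\tau^2)$. The tool is a set of passive tapes holding the input, the answer and a few fixed strings, and the input is not placed in the prompt. The same holds for arbitrary models with $S$ states, with $O(S^3)$ training tokens and slowdown $2^{O(S)}$.

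For model families with three natural closure properties, we show that such a guarantee exists exactly when there is a bound on how far the models can count. The optimal training length lies between that bound and its cube, up to constants.

## 1 Introduction

An SSM compresses its context into a state of fixed size. Malach et al. (2025) showed that this prevents it from solving long-form generation tasks alone, and that interaction with an external memory removes the obstacle. In their experiments, a Mamba model trained to add 5-digit numbers with a memory tool goes on to add 1,000-digit numbers.

Their positive theorem concerns a learner that stores the Turing machine transitions it has seen and replays them. They suggest that natural algorithms, such as gradient descent on a recurrent network, should admit similar results. The difficulty is that a trained network need not behave like a table. Its state may drift on long inputs, or react to a pattern that never occurred in training. A perfect fit on ordinary short trajectories excludes neither failure.

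We ask whether the training data alone can exclude them. *Is there a training set such that every SSM that fits it, however it was obtained, is correct at all lengths?*

We show that one trajectory suffices, for every computable task. The model must have finite precision and bounded depth (for Mamba) or a bounded number of states (in general). It decodes greedily, finds its input in the tool's memory, and leaves its answer there. The tool only reads, writes and moves, and the model's hidden state is never reset.

The proof exploits a weakness of SSMs: they cannot count far. When a word is repeated $\tau$ times, the state of a finite-precision Mamba model stops changing. We build a universal agent whose runs differ *only in the numbers of repetitions of its loops*, and all these numbers are at least $\tau$. On every input, the model then traverses exactly the same set of state transitions.

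The main obstacle is that the agent must read and act on data that its trajectory may not expose. To read an unknown bit $b$, it arranges to observe

$$0^\tau\, b^U\, 1^\tau=\begin{cases}0^{\tau+U}\,1^{\tau}&\text{if } b=0,\\ 0^{\tau}\,1^{\tau+U}&\text{if } b=1,\end{cases}$$

for a suitable $U$, and it moves a second head whenever it sees a $1$. That head ends in a position that depends on $b$, while the model ends in a state that does not.

We also prove converse results. For closed model families, bounded counting is necessary as well as sufficient, and it determines the training length up to a cube. For a natural family containing Mamba, we show that a slowdown is unavoidable with short training data, and that the input and answer must be kept out of the context.

### 1.1 Related Work

**Recurrent models with tools.** Zubić et al. (2026) study which tools increase the expressive power of finite-precision recurrent models. Papazov and Flammarion (2025) show that an enumerating learner identifies tape agents in the limit from their traces, and that polynomial-size characteristic samples do not exist in general. Papazov, D'Angelo and Flammarion (2026) train neural controllers on such traces and prove that automata extracted from them are correct. Their guarantee for the networks themselves is conditional, and they exhibit controllers that fit all short traces yet fail on longer ones. We redesign the agent so that no such controller exists in the model family.

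**Guarantees for length generalization.** Chen, Ma and Li (2025) bound the training length of the minimum-complexity interpolator, given all shorter inputs. Yang et al. (2026) show that no computable bound of this kind exists for a standard formal model of Transformers. Ahuja and Mansouri (2024) treat risk minimizers in restricted architectures under assumptions on the training distribution. Cai, Shin and Song (2017) verify trained networks on finitely many cases, using a call stack that gives each subroutine a fresh hidden state. We need no such access to the model. Buitrago Ruiz and Gu (2025) attribute extrapolation failures to states unexplored in training. Under our construction, no such state is ever reached.

**Teaching, testing and oblivious computation.** Our training sets are teaching sets in the spirit of Goldman and Kearns (1995). Testing an automaton against a specification on all words takes exponentially many tests in the number of extra states (Vasilevskii, 1973). We avoid this by restricting which words can arise.

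Several ingredients are known. The inability of nonnegative finite-precision SSMs to count is due to Sarrof, Veitsman and Hahn (2024); see also Grazzi et al. (2025). Lemma 2.1(b) is a quantitative form of it. Pumping by a common multiple of all cycle lengths goes back to Stearns, Hartmanis and Lewis (1965). Replacing branches by data-dependent addresses appears in Rojas (1996) and Dolan (2013). Oblivious machines (Pippenger and Fischer, 1979) hide head movements but expose the symbols read, which we must hide as well.

## 2 Theory

This section defines the tool, the counting range of a model, and what it means for data to force generalization. It then states the results. Proofs are in Appendix B.

**Definitions and Notation.** A *task* is a function $f:\{0,1\}^*\to\{0,1\}^*$. We store $x=x_1\cdots x_n$ in the self-delimiting form $\bar x=1x_1\cdots1x_n0$. Turing machines are deterministic and may have several tapes.

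### 2.1 Tool Use with Passive Tapes

The tool consists of finitely many two-way infinite binary tapes, each with one head. As in Malach et al. (2025), a *command* moves a head by one cell, writes a bit, or reads a bit. A read is followed by one *observation* token, supplied by the tool. A command may carry a label from a finite set. The tool ignores the label, so it plays the role of a thought. The vocabulary $\Sigma$ consists of the commands, two observation tokens and $\mathrm{[EOS]}$.

A *set-up* specifies the vocabulary, the tapes, and finite initial contents of some auxiliary tapes. These contents do not depend on the input. On input $x$, the input tape holds $\bar x$ starting at its head. All other cells, including the whole output tape, hold $0$. The prompt is empty.

A run *answers* $y$ if it ends with $\mathrm{[EOS]}$ and the output tape then holds $\bar y$ surrounded by zeros. The token sequence of a run is its *trajectory*. The trajectory determines the answer.

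### 2.2 State Space Models and Their Counting Range

We use the generalized SSMs of Malach et al. (2025), with greedy decoding. A *machine* is a finite state set $\mathcal S$ with an update rule $\mathcal S\times\Sigma\to\mathcal S$. We write $q\cdot w$ for the state reached from $q$ on the word $w$. A *model* is a machine with an initial state and an output rule $r$ that assigns a command or $\mathrm{[EOS]}$ to each state.

**Definition 2.1.** An *orbit* is a sequence $q,\ q\cdot w,\ q\cdot w^2,\dots$ with $w$ nonempty. The *counting range*, or *range*, of a machine is the largest number of distinct states in an orbit. The machine has *period* $U$ if the eventual cycle of every orbit has length dividing $U$. It is *aperiodic* if it has period $1$, in which case it has every period.

A *$p$-bit Mamba model* with $D$ layers and convolution width $k\ge2$ is a stack of $D$ blocks, the first of which receives the tokens. A block stores its last $k$ inputs and any finite number of recurrent coordinates. Each coordinate takes at most $2^p$ real values and is updated by

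$$v\leftarrow \mathrm{round}(av+b),\qquad a\ge0 .$$

Here $a$ and $b$ are arbitrary functions of the block's last $k$ inputs. Rounding is nondecreasing, and may also be applied to the product $av$. The block's output is an arbitrary function of what it stores, and $r$ is arbitrary.

This definition covers Mamba and Mamba-2 (Gu and Dao, 2023; Dao and Gu, 2024), evaluated token by token with round-to-nearest arithmetic and saturating overflow.

**Lemma 2.1.** *(a) A machine with at most $S$ states has range at most $S$ and period $\mathrm{lcm}(1,\dots,S)$.*

*(b) A $p$-bit Mamba model is aperiodic and has range at most $D(2^p+k)$, whatever its width and weights.*

### 2.3 Learning Algorithms and Forced Generalization

A model *reproduces* a string if, when fed that string, it correctly predicts every token that is not an observation. This is zero next-token error under teacher forcing.

**Definition 2.2.** Fix a set-up and a family $\mathcal H$ of machines, used with arbitrary initial states and output rules. A finite set $Z\subset\Sigma^*$ *forces* $f$ on $\mathcal H$ if some model in $\mathcal H$ reproduces all of $Z$, and every such model answers $f(x)$ on every input $x$.

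If $Z$ forces $f$, then every learning algorithm that fits $Z$ within $\mathcal H$ has zero error at all lengths, under all input distributions.

### 2.4 Main Results

**One Trajectory Forces Any Computable Task.**

**Theorem 2.2.** *For every Turing machine $M$ there are a vocabulary, a constant $C$, and strings $z_\tau$ with $|z_\tau|\le C\tau^3$ for all $\tau\ge3$, with the following properties. For every $U\ge\tau$ there is a set-up, whose auxiliary contents have length $O(U^2)$ and depend only on $\tau$ and $U$, in which:*

1. *A fixed model that remembers only the last two tokens, the* teacher, *reproduces $z_\tau$.*
2. *Let $h$ be any model of range at most $\tau$ and period $U$ that reproduces $z_\tau$. If $M$ halts on $x$ in $T$ steps, then $h$ answers $M(x)$ within $CU^2(|x|+T+U)$ tokens.*
3. *In item 2, $z_\tau$ may be replaced by the teacher's trajectory on any one input on which $M$ halts.*

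The proof shows that every trajectory of the teacher is obtained from $z_\tau$ by lengthening loops by multiples of $U$. Doing so does not change the set of transitions that $h$ uses. Combining the theorem with Lemma 2.1 gives the following.

**Corollary 2.3.** *Let $f$ be computable in time $T(n)\ge n$. The constants below depend only on the machine computing $f$.*

*(a) Put $\tau=U=D(2^p+k)$. The teacher's trajectory on the empty input has $O(\tau^3)$ tokens. It forces $f$ on the $p$-bit Mamba models with $D$ layers, convolution width $k$ and any width. Test runs take $O(\tau^2T(n)+\tau^3)$ tokens.*

*(b) For $S$ at least the teacher's number of states, one string of $O(S^3)$ tokens forces $f$ on all models with at most $S$ states. Test runs take $2^{O(S)}T(n)$ tokens.*

If $M$ is universal, the training string does not depend on the task. A model that satisfies item 2 then runs every program placed on its input tape.

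**Consequences for Training and Verification.** The worst-case range can be much larger than what a trained model uses. The first statement below can be checked in one forward pass, for any finite-state architecture. The second gives a case in which gradient descent provably reaches a perfect fit.

**Corollary 2.4.** *(a) Let $\tau=U\ge3$. Suppose a model reproduces $z_\tau$, and the last iteration of every loop execution in $z_\tau$ leaves its state unchanged. Then the conclusion of Theorem 2.2(2) holds, whatever the model's range.*

*(b) Fix a machine of range at most $\tau$ and period $U\ge\tau$, and an initial state. Suppose its state features have norm at most $R$ and include the one-hot encoding of the pair of last two tokens. The other features are arbitrary. Train a linear output layer from zero by gradient descent on the total cross-entropy of $z_\tau$, with step size $1/(|z_\tau|R^2)$. After $O(\tau^3R^2\log^2\tau)$ steps, the greedy model satisfies the conclusion of Theorem 2.2(2).*

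**Counting Range Determines When Generalization Can Be Forced.** Call a family of machines *closed* if, over every vocabulary, it contains:

- the machine that stores the last two tokens;
- the product of any two of its members, which corresponds to widening a network;
- the machine in which every token acts as $w$ does in $A$, for any member $A$ (over any vocabulary) and any nonempty word $w$.

The range of a family is the supremum of the ranges of its members.

Let $\mathcal A_\tau$ be the family of aperiodic machines of range at most $\tau$. It is defined by the identity $q\cdot w^{\tau-1}=q\cdot w^\tau$, so it is closed for $\tau\ge3$. It contains the Mamba models with $D(2^p+k)\le\tau$.

**Theorem 2.5.** *Let $\mathcal H$ be a closed family of range $\tau\le\infty$, and let $f$ be a computable task with infinitely many outputs. Some finite set forces $f$ on $\mathcal H$, in some set-up, if and only if $\tau<\infty$. In that case one string of $O(\tau^3)$ tokens suffices, and every forcing set contains a string of at least $\tau-1$ tokens.*

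**The Slowdown and the Interface Are Necessary on $\mathcal A_\tau$.**

**Theorem 2.6.** *Let $\tau\ge4$ and let $f(x)=x$.*

*(a) Suppose a set with $L$ tokens in total forces $f$ on $\mathcal A_\tau$. Suppose some model in $\mathcal A_\tau$ that reproduces it uses at most $\rho n$ tokens on all $n$-bit inputs, for infinitely many $n$. Then $\rho\log_2L\ge\tau-1$.*

*(b) If the input is also given in the prompt, or if the answer must be printed as output tokens, then no finite set forces $f$ on $\mathcal A_\tau$.*

On this family, constant slowdown therefore requires $2^{\Omega(\tau)}$ training tokens, and polynomially many training tokens require slowdown $\Omega(\tau/\log\tau)$. Theorem 2.2 makes both quantities polynomial at once.

## 3 Conclusion and Discussion

Bounded memory limits what an SSM can do alone, but it also limits what the SSM can notice. We used this to build a tool-using agent that is computationally universal and whose runs all exercise the same transitions of the model. Correctness at every length then follows from fitting one sequence.

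The result has limits. We do not prove that gradient descent on all the weights of a Mamba model reaches a perfect fit, only that a perfect fit suffices. We do not cover sampling at positive temperature. Our trajectories are specially designed, so the theorem does not explain the extrapolation observed on ordinary ones. Finally, the worst-case value of $\tau$ is impractically large at 16-bit precision. Whether training can meet the condition of Corollary 2.4(a) with small $\tau$ is an empirical question.

Two quantitative problems remain open: the exponent of the optimal training length, which lies between $1$ and $3$, and whether arbitrary $S$-state models admit a slowdown polynomial in $S$ together with polynomial training length.

## A More Definitions

Fix $\tau$ and $U$. Call a number *admissible* if it lies in $\{\tau,\tau+U,\tau+2U,\dots\}$.

**Patterns.** A *pattern* is a token, a concatenation $EF$ of patterns, or a loop $F^\circ$. Its *depth* is the maximal nesting of loops. A pattern $E$ has a *short form* $z(E)$ and a set of *expansions* $\mathcal L(E)$:

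- For a token $a$, set $z(a)=a$ and $\mathcal L(a)=\{a\}$.
- Set $z(EF)=z(E)z(F)$ and $\mathcal L(EF)=\mathcal L(E)\mathcal L(F)$.
- Set $z(F^\circ)=z(F)^\tau$. The set $\mathcal L(F^\circ)$ consists of all words $w_1\cdots w_c$ with $c$ admissible and each $w_j\in\mathcal L(F)$. The words $w_j$ may differ from one another.

A pattern with $m$ token occurrences and depth $d$ has $|z(E)|\le m\tau^d$.

**Settling.** We define recursively when a machine *settles on* $(q,E)$:

- It always settles on $(q,a)$ for a token $a$.
- It settles on $(q,EF)$ if it settles on $(q,E)$ and on $(q\cdot z(E),F)$.
- Put $q_j=q\cdot z(F)^j$. It settles on $(q,F^\circ)$ if it settles on $(q_j,F)$ for all $0\le j<\tau$, and $q_\tau=q_{\tau-d}$ for some divisor $d$ of $U$ with $1\le d\le\tau$.

A machine of range at most $\tau$ and period $U$ settles on every pair. Indeed, if an orbit enters a cycle of length $d$ after $\mu$ steps, then $\mu+d\le\tau$ and $d\mid U$, so $q_\tau=q_{\tau-d}$.

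**Transitions.** For a word $w=a_1\cdots a_m$, let

$$\mathrm{Tr}(q,w)=\{(q\cdot a_1\cdots a_{t-1},\ a_t):1\le t\le m\}.$$

A model with initial state $q$ reproduces $w$ exactly when $r(s)=a$ for every $(s,a)\in\mathrm{Tr}(q,w)$ in which $a$ is not an observation.

## B Proofs

### B.1 Proof of Lemma 2.1

Part (a) holds because an orbit has at most $S$ states.

For (b), fix a state and a nonempty word $w$, and feed $w$ repeatedly. Suppose that after $t$ repetitions, the blocks below block $\ell$ are in a joint state that $w$ leaves unchanged. For $\ell=1$ this holds with $t=0$.

From then on, block $\ell$ receives the same input sequence in every repetition. After $k$ more repetitions, its stored inputs are also the same at the start of every repetition. Each recurrent coordinate is then transformed, in every repetition, by one fixed map $g$.

The map $g$ is a composition of nondecreasing maps, so it is nondecreasing. Hence $v,g(v),g^2(v),\dots$ is a monotone sequence, and it is constant once two consecutive terms agree. It takes at most $2^p$ values, so it is constant after $2^p-1$ steps.

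By induction on $\ell$, the whole state is fixed after $D(k+2^p-1)$ repetitions. The orbit therefore has cycle length $1$ and at most $D(2^p+k)$ states. ∎

### B.2 Proof of Theorem 2.2

We first show that all expansions of a pattern look alike to a model. We then build a teacher whose trajectories are expansions of one pattern.

**Lemma B.1.** *If a machine settles on $(q,E)$, then every $w\in\mathcal L(E)$ satisfies*

$$q\cdot w=q\cdot z(E)\qquad\text{and}\qquad \mathrm{Tr}(q,w)=\mathrm{Tr}(q,z(E)).$$

*Proof.* We use induction on $E$. The claim is immediate for a token. For a concatenation, apply the inductive hypothesis to the two parts in order.

Let $E=F^\circ$ and $w=w_1\cdots w_c$, and put $q_j=q\cdot z(F)^j$. Since $q_\tau=q_{\tau-d}$, the sequence $(q_j)$ has period $d$ from index $\tau-d$ on. So every $q_j$ is one of $q_0,\dots,q_{\tau-1}$, and the machine settles on $(q_j,F)$ for all $j$. The inductive hypothesis gives

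$$q_{j-1}\cdot w_j=q_j,\qquad \mathrm{Tr}(q_{j-1},w_j)=\mathrm{Tr}(q_{j-1},z(F)).$$

Thus $q\cdot w=q_c$, which equals $q_\tau$ because $d\mid c-\tau$. Since $c\ge\tau$, we also get

$$\mathrm{Tr}(q,w)=\bigcup_{j<c}\mathrm{Tr}(q_j,z(F))=\bigcup_{j<\tau}\mathrm{Tr}(q_j,z(F))=\mathrm{Tr}(q,z(E)).\qquad∎$$

Call a subroutine *blind of depth $d$* if all its executions are expansions of one pattern of depth at most $d$. The pattern may not depend on the data, on $\tau$ or on $U$. A fixed sequence of blind subroutines, moves and writes is blind.

**Auxiliary tapes.** Two *ruler* tapes hold $0\,1^\tau\,0$ and $0\,1^{\tau+U}\,0$. A *schedule* tape $K$ holds

$$0\,1^{c_1}\,0\,1^{c_2}\,0\cdots0\,1^{c_J}\,0,\qquad J=2\tau+U,$$

where

$$c_\tau=\tau+3U,\qquad c_{\tau+U}=\tau,\qquad c_j=\tau+U\ \text{ otherwise}.$$

The heads of these tapes rest on the first displayed $0$. The tapes are never written, and every run of ones on them has admissible length.

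**Basic subroutines.**

- $\mathrm{Run}(X,\mathit{dir},\mathit{cmd})$ repeats the following: move the head of $X$ in direction $\mathit{dir}$, read it, exit on $0$, and otherwise execute $\mathit{cmd}$. Here $\mathit{cmd}$ is a move of another head, or nothing. Started next to a run of $c$ ones, it executes $\mathit{cmd}$ exactly $c$ times and stops on the $0$ at the far end. On the tapes above it is blind of depth $1$, with pattern $(\mathrm{move}\ \mathrm{read}\ 1\ \mathit{cmd})^\circ\ \mathrm{move}\ \mathrm{read}\ 0$.
- To move a head by $\tau$ or by $\tau+U$ cells, apply Run rightwards over the corresponding ruler, then rewind the ruler by a leftward Run. To move a head by $U$ cells, move it by $\tau+U$ and then back by $\tau$. These operations are blind of depth $1$.
- $\mathrm{Peek}(\mathit{dir})$ moves the head of $K$ one cell in direction $\mathit{dir}$, reads, and moves back. It returns the bit read.

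The next lemma is the core of the construction.

**Lemma B.2.** *Let $A$ and $B$ be distinct tapes other than the rulers and $K$, and let $b$ be the bit under the head of $A$. There is a blind subroutine $\mathrm{Transfer}(A,B,\pm)$ of depth $2$ that moves the head of $B$ by $\pm Ub$ cells and restores all other heads. It writes only to the cells of $A$ at offsets $-U$ and $-2U$ from the head. It takes $O(U^2)$ tokens.*

*Proof.* We describe the sign $+$. For the sign $-$, reverse the moves of $B$. Offsets on $A$ are measured from the initial head position.

1. Move $A$ left by $U$ and write $1$. Move $A$ left by $U$ again and write $0$.
2. While $\mathrm{Peek}(\text{right})=1$:
   - read $A$, and if the bit is $1$, move $B$ right by one cell;
   - execute $\mathrm{Run}(K,\text{right},\text{move }A\text{ right})$;
   - move $A$ left by $\tau+U$.
3. While $\mathrm{Peek}(\text{left})=1$, execute $\mathrm{Run}(K,\text{left},\text{nothing})$.
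4. Move $B$ left by $\tau$, and move $A$ right by $U$.

Step 2 has $J$ iterations. After its read of $A$, iteration $j$ shifts the head of $A$ by $c_j-(\tau+U)$. This shift is $+2U$ for $j=\tau$, is $-U$ for $j=\tau+U$, and is zero otherwise. The reads of $A$ are therefore as follows.

| Iterations | Offset read | Bit observed |
|---|---|---|
| first $\tau$ | $-2U$ | $0$ |
| next $U$ | $0$ | $b$ |
| last $\tau$ | $-U$ | $1$ |

Step 2 moves $B$ right by $\tau+Ub$ and leaves $A$ at offset $-U$. Step 3 rewinds $K$. After step 4, $B$ has moved by $Ub$ and all other heads are restored. There are $2J\le6U$ iterations, each of $O(U)$ tokens.

It remains to check blindness. Steps 1 and 4 are blind. Every $c_j$ is admissible, so an iteration of step 2 that observes the bit $e$ on $A$ is an expansion of a depth-1 pattern $I_e$ that does not depend on $j$. By the table, there are $\tau+U(1-b)$ iterations of type $I_0$, followed by $\tau+Ub$ of type $I_1$. Both numbers are admissible. For either value of $b$, step 2 is thus an expansion of $I_0^\circ I_1^\circ$ followed by the final Peek.

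All iterations of step 3 are expansions of one depth-1 pattern $G$. There are $\tau+(\tau+U)$ of them, so step 3 is an expansion of $G^\circ G^\circ$ followed by the final Peek. ∎

**Boolean operations.** Write $[A]$ for the bit under the head of $A$. For a constant bit $v$, define

$$\mathrm{IfZero}(A,B,v):\qquad \mathrm{Transfer}(A,B,+);\quad\text{write }v\text{ on }B;\quad\mathrm{Transfer}(A,B,-).$$

If $[A]=0$, this sets $[B]=v$. Otherwise it writes $v$ at offset $+U$ on $B$. In both cases all heads are restored. We obtain two blind operations of depth $2$:

- To *copy* $[A]$ to $[B]$, write $1$ on $B$ and call $\mathrm{IfZero}(A,B,0)$.
- To set $[B]=\mathrm{NAND}([A],[A'])$, write $0$ on $B$ and call $\mathrm{IfZero}(A,B,1)$ and $\mathrm{IfZero}(A',B,1)$.

**A normal form for $M$.** Define a machine $M'$ that, in every step, consumes one bit of the stream $\bar x\,000\cdots$ and emits one bit. It copies $x$ to a work tape, runs $M$, and emits $\overline{M(x)}$ in consecutive steps. In all other steps it emits $0$.

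The machine $M'$ also has a *clock* work tape, initially marked at cells $0$, $\tau-1$ and $U$. The clock head starts at $0$ and shuttles between $0$ and $U$, one cell per step. Step $t$ moves it rightwards from cell $\tau-1$ exactly when $t\equiv\tau\pmod{2U}$. In the first such step after the answer is complete, $M'$ sets a halting flag.

The number of steps of $M'$ is therefore admissible, and it is $O(|x|+T+U)$. The transition function of $M'$ does not depend on $\tau$ or $U$.

Encode states and symbols in binary, with the initial state and the blank symbol encoded by zeros. One step of $M'$ is then a fixed NAND circuit. Its inputs are the state, the scanned symbols and the input bit. Its outputs, each of which we take to be a gate, are:

- the new state and the symbols to write;
- the emitted bit and the halting flag;
- a left-move bit and a right-move bit for each work tape.

**The teacher.** Give each state bit, each gate and the halting flag its own tape. Represent each work tape by one binary tape per bit of its alphabet, with logical cell $i$ at position $3Ui$. The clock marks are part of the auxiliary contents. The teacher reads the halting flag, emits $\mathrm{[EOS]}$ if it is $1$, and otherwise does the following and repeats.

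1. Evaluate the gates in topological order.
2. Copy the circuit's outputs to the state tapes, the work tapes, the output tape and the flag.
3. For each binary tape that represents a work tape, apply Transfer three times from its right-move bit with sign $+$, and three times from its left-move bit with sign $-$.
4. Move the input head and the output head right by one cell.

We check that the stray writes of Transfer and IfZero are harmless.

- On the state, gate and flag tapes, only the cell under the resting head matters.
- On work tapes, the offsets $-2U$, $-U$ and $+U$ from a logical cell are not logical cells.
- The input tape occurs only in the role of $A$. Stray writes fall to the left of its head, where no unread input remains.
- The output tape occurs only as the target of a copy. Its stray writes put $0$ to the right of its head, where all cells are already $0$.

So each round simulates one step of $M'$. The teacher answers $M(x)$ within $O(U^2(|x|+T+U))$ tokens.

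Steps 1–4 are blind of depth $2$, with some pattern $F$. The number of rounds is admissible. Hence every halting trajectory of the teacher is an expansion of the depth-3 pattern

$$E=(\text{read flag}\ \ 0\ \ F)^\circ\ \ \text{read flag}\ \ 1\ \ \mathrm{[EOS]}.$$

Define $z_\tau=z(E)$. It has $O(\tau^3)$ tokens.

Finally, inline all subroutines and label each command by its position in the resulting finite program. Give the move back in Peek a separate label for each outcome of the read. The next command is then determined by the last command and its observation, if it has one. So the teacher needs only the last two tokens. In particular, it is aperiodic and has range at most $3$.

**Completing the proof.** Let $h$ have range at most $\tau$, period $U$ and initial state $q$. By Lemma B.1, $\mathrm{Tr}(q,w)$ is the same set for all $w\in\mathcal L(E)$. So $h$ reproduces one expansion of $E$ if and only if it reproduces all of them.

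The string $z_\tau$ and all halting trajectories of the teacher are expansions of $E$. The teacher reproduces its own trajectories, which gives item 1. (If $M$ never halts, items 2 and 3 are vacuous, and we use the construction for any halting machine.)

Now suppose $h$ reproduces $z_\tau$, or any one halting trajectory. Then it reproduces the teacher's trajectory on every $x$ on which $M$ halts. The tool is deterministic, so by induction on the position, the run of $h$ on $x$ is that trajectory. This proves items 2 and 3. ∎

### B.3 Proofs of Corollaries 2.3 and 2.4

Corollary 2.3(a) follows from Lemma 2.1(b) and items 2 and 3 of Theorem 2.2. The teacher belongs to the family because $k\ge2$. For Corollary 2.3(b), take $\tau=S$ and $U=\mathrm{lcm}(1,\dots,S)=2^{O(S)}$.

The hypothesis of Corollary 2.4(a) says that the model settles on its initial state and $E$, with $d=1$ in every loop. Settling is the only consequence of range and period that the proof of Theorem 2.2 uses.

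For Corollary 2.4(b), let $L=|z_\tau|$, and let $\Phi(W)$ be the total cross-entropy of the output layer $W$. It is convex and $\lambda$-smooth with $\lambda=LR^2$. Put $\beta=\ln(4L|\Sigma|)$. Let $W^*$ have weight $\beta$ from each two-token context to the teacher's next token, and zeros elsewhere. Then

$$\Phi(W^*)\le L|\Sigma|e^{-\beta}=\tfrac14,\qquad \|W^*\|_F^2\le(|\Sigma|+1)^2\beta^2 ,$$

where the $+1$ accounts for padding at the start. Gradient descent with step $1/\lambda$ does not increase $\Phi$, and it satisfies the standard inequality

$$\Phi(W_{i+1})-\Phi(W^*)\le\tfrac\lambda2\left(\|W_i-W^*\|_F^2-\|W_{i+1}-W^*\|_F^2\right).$$

Summing gives $\Phi(W_m)\le\frac14+\lambda\|W^*\|_F^2/(2m)$. For $m\ge2\lambda\|W^*\|_F^2$, this is at most $\frac12<\ln2$. Every target token then has probability above $\frac12$, so the greedy model reproduces $z_\tau$. Range and period do not depend on the output layer, so Theorem 2.2 applies. ∎

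### B.4 Proof of Theorem 2.5

Suppose $\tau<\infty$. The family contains the machine that stores the last two tokens, so it contains the teacher and $\tau\ge3$. Every member has period $U=\mathrm{lcm}(1,\dots,\tau)$. By Theorem 2.2, $\{z_\tau\}$ forces $f$.

Conversely, suppose $Z$ forces $f$, and let $h\in\mathcal H$ reproduce $Z$. Let $m$ be an integer with $3\le m\le\tau$. Some member has an orbit whose first $m$ states $q_0,\dots,q_{m-1}$ are distinct. By closure, $\mathcal H$ contains a machine that is in state $q_j$ after any $j<m$ tokens. It also contains the product of that machine with $h$.

Let $h'$ be this product, with the following output rule: emit $\mathrm{[EOS]}$ when the new component is in $q_{m-2}$ or $q_{m-1}$, and otherwise follow $h$.

Two consecutive tokens are never both observations, so $h'$ halts within $m$ tokens on every input. It can give only finitely many answers, so it does not solve $f$. Yet it agrees with $h$ on all predictions within the first $m-2$ tokens. Hence $Z$ contains a string with at least $m-1$ tokens.

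If $\tau$ is finite, take $m=\tau$. If $\tau=\infty$, then $m$ is arbitrary, which contradicts the finiteness of $Z$. ∎

### B.5 Proof of Theorem 2.6

Suppose $Z$ forces the identity task, and let $h\in\mathcal A_\tau$ reproduce $Z$. An *alarm* is a machine in $\mathcal A_\tau$ with a flag that stays raised once it is raised. The product of $h$ with an alarm lies in $\mathcal A_\tau$. Let this product follow $h$ until the flag is raised, and then repeat one move forever. Since $Z$ is forcing, we obtain:

> An alarm that is never raised on $Z$ is never raised before $\mathrm{[EOS]}$ in any run of $h$.

**(a)** Put $m=\tau-1$. For $u\in\Sigma^m$, consider the machine that stores the last $m$ tokens and raises a flag when they equal $u$.

We check that it lies in $\mathcal A_\tau$. Let $w$ be nonempty. Every window that ends in the $m$-th or a later repetition of $w$ lies entirely within the repetitions, since $(m-1)|w|+1\ge m$. So repetition $m+1$ shows the same windows as repetition $m$, and $q\cdot w^m=q\cdot w^{m+1}$.

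It follows that every block of $m$ consecutive tokens before $\mathrm{[EOS]}$ in a run of $h$ occurs in $Z$. There are at most $L$ such blocks.

The $2^n$ inputs of length $n$ have distinct answers, hence distinct trajectories. Remove $\mathrm{[EOS]}$ from each trajectory, and cut the rest into blocks of length $m$ and a shorter remainder. Counting the possibilities gives

$$2^n\le(\rho n+1)\,L^{\rho n/m}\,|\Sigma|^m .$$

Taking logarithms, dividing by $n$ and letting $n$ grow gives $\rho\log_2L\ge m$.

**(b)** Here the bits of the prompt, or of the printed answer, appear in the context as dedicated tokens. There are arbitrarily long binary words with no factor of the form $vvv$ with $v$ nonempty (Thue, 1912). Let $u$ be such a word that is longer than every string in $Z$.

Consider the machine that ignores all other tokens and compares the dedicated tokens with $u$, one at a time. It enters an absorbing dead state at the first mismatch. It enters an absorbing flagged state once all of $u$ has been matched.

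If $w$ has no dedicated token, then $w$ fixes every state. Otherwise $w^3$ takes every state to an absorbing one, because $u$ contains no cube. In both cases $q\cdot w^3=q\cdot w^4$, so the machine lies in $\mathcal A_4\subseteq\mathcal A_\tau$.

This alarm is never raised on $Z$, but it is raised before $\mathrm{[EOS]}$ in the run of $h$ on input $u$. This is a contradiction. ∎
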